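# OPTIMAL RATES FOR NONPARAMETRIC TEACHING VIA LEVERAGE SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In nonparametric teaching, a teacher speeds up a kernel learner by choosing its training batches. For realizable squared loss on a finite pool, Geometry-Aware Teaching (GAT) reaches relative risk $\varepsilon$ in $O(R^2\ln(1/\varepsilon))$ rounds, where $R$ bounds the whitened batch covariances. We show that GAT can be this slow, and we determine the best guarantee available to any teacher. Let $D=d/B$ be the ratio of dimension to batch size. For GAT's own learner, with step $\nu/R$, the optimal worst-case time constant is $R/(2\nu)+D/(2(2-\nu))$, up to an additive absolute constant. If the scalar step may vary, it falls to

$$\Theta\left(\min\left\{d,\ 1+D+\frac{\ln R}{\ln(2+(\ln R)/D)}\right\}\right).$$

This rate holds on every pool, with true labels and equally weighted batches. Planning several rounds ahead does better at high accuracy. When $D\ge 1+\ln R$, it divides the factor $\ln(1/\varepsilon)$ by $\ln(2+D/(1+\ln R))$, up to $O(D)$ additional rounds. This improves even on the guarantee for importance-weighted leverage sampling. It is optimal when $R\ge d^2$ and the resulting bound is at most $d$.

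## 1 INTRODUCTION

Nonparametric teaching (Zhang et al., 2023) asks how quickly a learner running functional gradient descent can be led to a target by a choice of examples. Anonymous (2027) recently brought curvature into this problem. Their method, GAT, preconditions the learner with the pool Hessian and presents the batch whose gradient is longest in the resulting metric. Their main result, Theorem 8, states that the step $\nu/R$ gives prediction risk

$$E_t\le\left(1-\omega_\nu/R^2\right)^tE_0,\qquad \omega_\nu=\nu(2-\nu),\quad 0<\nu\le1. \tag{1}$$

The kernel condition number is absent from this bound.

The parameter $R$ remains, however. A single isolated example in a pool of size $n$ forces $R=n/B$, even in dimension two. The same paper notes that uniform or largest-residual selection replaces $R^2$ by $R$, which can still be linear in the pool size. Importance sampling removes $R$, but it requires a learner that accepts a separate weight for each example. We therefore ask: *How fast can one teach a learner that only averages the gradients of the examples it is shown?*

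The answer is governed by the scales of the examples' leverage scores. One step size serves only a narrow range of leverages efficiently, and the leverages that matter span a factor of $R$. A fixed step pays for this whole factor. A variable step can treat the ranges in turn and pays only for their number.

Our contributions are as follows:

- We prove that the $R^2$ in Equation 1 is attained, so a better order requires a different teacher.
- We introduce *Scale-Aware Teaching (SAT)*. With the learner unchanged, its time constant is within $5/2$ of the optimum. With a step computed by the learner from the batch, its time constant is at most $(\sqrt{d/B}+\sqrt{\ln R})^2+3$. Both upper bounds extend to first-order and approximately preconditioned learners.
- We construct a planned teacher that beats the rate $(d/B)\ln(1/\varepsilon)$. For instance, if $n\le d^{O(1)}$ and $B\le d^{0.99}$, it reaches $\varepsilon=d^{-O(1)}$ on every pool in $O(d/B)$ rounds.
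- We prove lower bounds against all teachers. They match both SAT rates for the preconditioned learner, and they match the planned rate in a broad regime.

## 2 RELATED WORKS

**Iterative and Nonparametric Teaching.** Our model is that of Anonymous (2027). Choosing the example that minimizes the next distance to the target is the omniscient rule of Liu et al. (2017). SAT applies this rule to batches in the learner's metric, and the new part is its sharp analysis. Liu et al. (2021) let the teacher alter labels, and observe that in a minibatch this is more flexible than altering a common learning rate. Our results quantify what the common learning rate can do. Lessard et al. (2019) show that planning can outperform greedy teaching with synthesized examples. Our examples come from an arbitrary fixed pool.

**Minibatch and Importance Sampling.** Our learner is an averaged block Kaczmarz method. We state earlier rates after exact preconditioning, with leverage scores $\ell_i$. For $B=1$, Strohmer & Vershynin (2009) give time constant $d$. Uniform batches with a tuned step give order $1+n\max_i\ell_i/B$ (Ma et al., 2018), which can be of order $R$. Leverage sampling with per-example weights gives order $1+d/B$ (Moorman et al., 2021; see also Chenakkod et al., 2024). Zhao & Zhang (2014) draw each batch across strata and reweight its members.

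The closest work on equally weighted batches is Needell & Ward (2017). They sort rows by norm and use one scalar weight per batch, and our strata follow this idea. They obtain a factor-$B$ speedup when the rows within each batch are nearly orthogonal. Necoara (2019) analyzes the adaptive step that we use, with a rate depending on the largest eigenvalue of a block. We need no assumption on block conditioning, and we identify the additive cost that is unavoidable without one.

**Subsampling of Frames.** Weighted subframes of size $O(d)$ go back to Batson et al. (2012). The Kadison–Singer theorem of Marcus et al. (2015) also allows control of the weights, as used in sampling theory by Nagel et al. (2022). We obtain such a subframe from Kyng et al. (2020). The new step is to deliver its coefficients through true labels and one scalar per batch.

## 3 BACKGROUND

**Finite-Pool Teaching.** We identify a function in a $d$-dimensional working reproducing kernel Hilbert space with its orthonormal coordinates $c\in\mathbb R^d$. Its value at pool point $i$ is $\psi_i^\top c$. A *batch* is a set of exactly $B$ distinct indices, where $1\le B\le n$. We write $\asymp$ for equality up to absolute constant factors.

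**Assumption 1** (Realizable finite pool; Anonymous, 2027)**.** *The vectors $\psi_1,\dots,\psi_n$ are nonzero and the labels are $\psi_i^\top c_*$. For some $R\ge1$ and every batch $\mathcal B$,*

$$H:=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top\succ0,\qquad H_{\mathcal B}:=\frac1B\sum_{i\in\mathcal B}\psi_i\psi_i^\top\preceq RH.$$

The value $R=n/B$ is always admissible. Write $e_t=c_t-c_*$ for the error, $E_t=\frac12e_t^\top He_t$ for the risk, and $g_{t,\mathcal B}=H_{\mathcal B}e_t$ for the batch gradient. The learner updates by

$$c_{t+1}=c_t-\eta_tM^{-1}g_{t,\mathcal B_t},\qquad H\preceq M\preceq\kappa_MH. \tag{2}$$

The preconditioned learner has $M=H$ and $\kappa_M=1$. The first-order learner has $M=\beta I$, where $\beta=\lambda_{\max}(H)$, and $\kappa_M=\kappa$, the condition number of $H$. We call $\gamma$ the *time constant* of a bound that decays as $(1-1/\gamma)^t$. Put

$$S_t(\mathcal B)=\frac1B\sum_{i\in\mathcal B}(\psi_i^\top e_t)^2,\qquad q_t(\mathcal B)=g_{t,\mathcal B}^\top M^{-1}g_{t,\mathcal B}.$$

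GAT takes $M=H$ and $\eta_t=\nu/R$, and selects a maximizer of $q_t$.

**Definition 2** (Leverage)**.** *Let $u_i=M^{-1/2}\psi_i/\sqrt n$. The leverage of example $i$ is $\ell_i=\|u_i\|^2$. Set $d_M=\sum_i\ell_i=\operatorname{tr}(M^{-1}H)$ and $D=d_M/B$.*

Assumption 1 gives

$$\sum_iu_iu_i^\top\preceq I,\qquad d_M\le d,\qquad \ell_i\le RB/n,\qquad D\le R. \tag{3}$$

The first two relations are equalities when $M=H$.

**Whitened Dynamics.** Let $a_t=M^{1/2}e_t$, $\rho_i=\langle u_i,a_t\rangle$ and $\tau=\eta n/B$. Then

$$a_{t+1}=a_t-\tau\sum_{i\in\mathcal B}\rho_iu_i,\qquad \sum_i\rho_i^2=2E_t,\qquad 2E_t\le\|a_t\|^2\le2\kappa_ME_t. \tag{4}$$

The decrease $\|a_t\|^2-\|a_{t+1}\|^2$ equals

$$\Delta_t(\mathcal B,\eta)=2\eta S_t(\mathcal B)-\eta^2q_t(\mathcal B)=2\tau\sum_{i\in\mathcal B}\rho_i^2-\tau^2\Big\|\sum_{i\in\mathcal B}\rho_iu_i\Big\|^2. \tag{5}$$

## 4 SAT: SCALE-AWARE TEACHING

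We begin with the obstruction to improving GAT itself. We then define SAT, state its convergence guarantees, and accelerate it by planning. The lower bounds come last. All proofs are in Appendix A.

### 4.1 The Quadratic Cost of Gradient-Norm Selection

In Equation 5, the score $q_t$ enters with a negative sign. Maximizing it can favor high-leverage examples whose gradients are long but almost orthogonal to the error. This behavior can persist indefinitely.

**Proposition 3** (Sharpness of the GAT Bound)**.** *For every $R\ge3$, $B\ge1$ and $0<\nu\le1$, there are a pool with $d=2$, whose smallest admissible covariance bound is $R$, and an initialization with $E_0>0$ such that*

$$E_t^{\rm GAT}\ge\left(1-\omega_\nu/(R-1)^2\right)^tE_0\qquad\text{for all }t\ge0.$$

### 4.2 Matching Batches to Steps with Scale-Aware Teaching

The next lemma reduces batch design to a separate inequality for each example. Its variance bound is a known property of maximum-entropy sampling (Qualité, 2008).

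**Lemma 4** (Descent under Unequal Sampling)**.** *Let $p\in[0,1]^n$ have integer sum $k$. There is a random $k$-set $\mathcal B$ with $\mathbb P(i\in\mathcal B)=p_i$ such that, for all vectors $y_1,\dots,y_n$,*

$$\mathbb E\Big\|\sum_{i\in\mathcal B}y_i-\sum_ip_iy_i\Big\|^2\le\sum_ip_i\|y_i\|^2. \tag{6}$$

*If $p$ is constant on its support, $\mathcal B$ is a uniform $k$-subset of that support. For $k=B$, under Assumption 1,*

$$\mathbb E\,\Delta_t(\mathcal B,\eta)\ge\sum_i\rho_i^2\,\tau p_i\,(2-\tau\ell_i-\tau p_i). \tag{7}$$

Example $i$ is thus used efficiently when $\tau$ is comparable to $1/(\ell_i+p_i)$. With a fixed step, we can tilt $p$ to balance the coefficients in Equation 7. With a variable step, we can draw each batch from a single leverage scale. The following teachers do at least as well as these designs in every round.

**Definition 5** (Scale-Aware Teaching)**.** *Fixed-step SAT uses $\eta_t=\nu/R$, with $0<\nu\le1$, and selects a maximizer of $\Delta_t(\mathcal B,\nu/R)$. Variable-step SAT uses*

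$$\mathcal B_t\in\arg\max_{|\mathcal B|=B}\frac{S_t(\mathcal B)^2}{q_t(\mathcal B)},\qquad \eta_t=\frac{S_t(\mathcal B_t)}{q_t(\mathcal B_t)},$$

*with the convention $0/0=0$.*

The variable step is of Polyak type (Polyak, 1969; Necoara, 2019). The learner computes it from the batch it receives, so the teacher sends only labeled examples.

### 4.3 Convergence Comparison and Acceleration by Planning

Define

$$A_\nu=\frac R{2\nu}+\frac D{2(2-\nu)},\qquad \Gamma_\nu=\min\left\{\frac R{\omega_\nu},\,A_\nu+2\right\},$$

$$\Gamma_*=\min\left\{R,\ d_M,\ \min_{J\in\{1,2,\dots\}}\left(2+J+DR^{1/J}\right)\right\}.$$

**Lemma 6** (Gains from Leverage Scales)**.** *Under Assumption 1, there are two distributions, independent of the target and of the learner's state, with the following properties at every state.*

*(a) The first draws a batch with $\mathbb E\,\Delta_t(\mathcal B,\nu/R)\ge2E_t/\Gamma_\nu$.*

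*(b) The second draws a batch and a positive step with $\mathbb E\,\Delta_t(\mathcal B,\eta)\ge2E_t/\Gamma_*$.*

**Theorem 7** (Convergence of SAT)**.** *Under Assumption 1, for the learner in Equation 2 and every $t\ge0$,*

$$E_t^{\rm fixed}\le\kappa_M\Big(1-\frac1{\kappa_M\Gamma_\nu}\Big)^tE_0,\qquad E_t^{\rm variable}\le\kappa_M\Big(1-\frac1{\kappa_M\Gamma_*}\Big)^tE_0.$$

*The same bounds hold in expectation if each maximization is replaced by an independent draw from Lemma 6. Moreover,*

$$\Gamma_*\le\left(\sqrt D+\sqrt{\ln R}\right)^2+3,\qquad \Gamma_*\asymp\min\left\{d_M,\ 1+D+\frac{\ln R}{\ln(2+(\ln R)/D)}\right\}. \tag{8}$$

Table 1 compares these guarantees with those of Anonymous (2027). At a fixed step, the gain over their best bound approaches the factor $2/(2-\nu)$ as $R/(1+D)\to\infty$. With a variable step, the dependence on $R$ becomes additive and at most logarithmic. The sampled variable-step teacher needs no combinatorial search, because it only draws from groups formed once from the leverages.

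Table 1: Time constants. Here $\chi=\max_i\|\psi_i\|^2/\min_i\|\psi_i\|^2$. All first-order bounds carry the prefactor $\kappa$.

| Teacher | Preconditioned learner | First-order learner |
|---|---|---|
| Gradient norm (GAT, Greedy) | $R^2/\omega_\nu$ | $\chi\kappa R/\omega_\nu$ |
| Uniform sampling | $R/\omega_\nu$ | $\kappa R/\omega_\nu$ |
| Fixed-step SAT | $\Gamma_\nu$ | $\kappa\Gamma_\nu$ |
| Variable-step SAT | $\Gamma_*$ | $\kappa\Gamma_*$ |

A teacher that also prescribes the steps can do more. It first expands the error in a small, well-conditioned part of the pool.

**Lemma 8** (Teaching Core)**.** *Under Assumption 1, let $M=H$ and $D\ge1$. There are a set $\mathcal C$ of at most $576d$ indices and weights $w_i$ such that*

$$\frac n{384Rd}\le w_i\le\frac nd\quad(i\in\mathcal C),\qquad \frac12I\preceq\sum_{i\in\mathcal C}w_iu_iu_i^\top\preceq\frac32I.$$

A term of the expansion whose sign agrees with its current residual is cancelled by one particular positive step. Suppose the quantity

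$$Z=\frac D{1+\ln R}$$

is large. Then many terms ask for nearly the same step, and one batch can cancel $B$ of them accurately.

**Theorem 9** (Convergence of Planned Teaching)**.** *There is an absolute constant $C$ with the following property. Under Assumption 1 with $M=H$, for every initialization and $0<\varepsilon<1$, some sequence of batches and positive steps reaches $E_T\le\varepsilon E_0$ with*

$$T\le C\,\Gamma_*\left(1+\frac{\ln(1/\varepsilon)}{\ln(2+Z)}\right).$$

For $Z\ge1$, Equation 8 gives $D\le\Gamma_*\le7D$. Theorem 9 then improves the bound $O(D\ln(1/\varepsilon))$ of importance-weighted sampling by a factor of order $\min\{\ln(1/\varepsilon),\ln(2+Z)\}$. It is an existence result, and its steps use the teacher's knowledge of the target.

### 4.4 Optimality over All Teachers

**Theorem 10** (Lower Bounds)**.** *Let $M=H$ unless stated otherwise. For each inequality below, there are a pool satisfying Assumption 1 and an initialization with $E_0>0$ for which it holds along every sequence of batches.*

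*(a) Let $d\ge2$, $n\ge d+B$, $R=n/B$ and $\eta_t=\nu/R$. Then*

$$E_1\ge\Big(1-\frac1{A_\nu-1/2}\Big)E_0.$$

*Also, for any prescribed $\kappa\ge1$, either choice $M\in\{H,\beta I\}$, and all $t$,*

$$E_t\ge\Big(1-\frac\nu{\kappa_M(R-d/B)}\Big)^{2t}E_0.$$

*(b) Let $n\ge\max\{d,B\}$ and $R=n/B$. For arbitrary real steps and all $t$,*

$$E_t\ge(1-20t/\Gamma_*)E_0.$$

*(c) Let $d\ge2$, $R\ge d^2$ and $Z\ge1$. For arbitrary real steps and all $t\le d/2$,*

$$E_t\ge\tfrac12\left(\mathrm e^{10}Z\right)^{-4t/D}E_0.$$

*On the same instance, $E_t\ge(1-t/D)E_0$ for all $t$.*

Part (a) places the best constant $\gamma$ in a fixed-step guarantee $E_t\le(1-1/\gamma)^tE_0$ in the interval $[A_\nu-\frac12,A_\nu+2]$. When $R/(1+d/B)\to\infty$, it also shows that planning cannot improve the leading exponent $2\nu/(\kappa_MR)$ for either learner. By part (b), even halving the risk can take $\Gamma_*/40$ rounds. The logarithmic term in Equation 8 is therefore necessary for equally weighted batches.

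**Corollary 11** (Minimax Teaching Complexity)**.** *For $M=H$, let $T^*(\varepsilon)$ be the least number of rounds in which a teacher choosing batches and steps reaches $E_T\le\varepsilon E_0$, maximized over initializations and pools with parameters $d,B,R$. Suppose $d\ge2$, $R\ge d^2$, $Z\ge1$ and $0<\varepsilon\le1/4$. Then*

$$T^*(\varepsilon)\asymp\frac dB\left(1+\frac{\ln(1/\varepsilon)}{\ln(2+Z)}\right)$$

*whenever the right-hand side is at most $d$.*

## 5 CONCLUDING REMARKS AND FUTURE WORK

We have identified the optimal worst-case contraction for teaching a preconditioned learner. It is determined up to an additive constant at a fixed step and up to a constant factor with variable steps. Planning gives a further gain at high accuracy.

Three questions remain open here. The optimal dependence on $\varepsilon$ is established only in the regime of Corollary 11. The long-run fixed-step exponent is not determined when $R$ is comparable to $d/B$. Finally, our variable-step lower bounds concern $M=H$ and do not settle the dependence on $\kappa$ for first-order learners.

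# Appendix

## A PROOFS

### A.1 Proof of Proposition 3

*Proof.* Let $\lambda_0=(1-\omega_\nu/(R-1)^2)^{1/2}\ge\sqrt3/2$. For $\lambda\in[\lambda_0,1)$, define positive numbers $s,k,f,b$ by

$$s^2=\frac{(1+\lambda-\nu)(1-\lambda)}{2\lambda\nu},\qquad k^2=1-s^2,\qquad f=\frac1{Rk^2},\qquad b^2=\frac{k^2-s^2}{k^2-1/R}.$$

We have $s^2\le(1-\lambda^2)/(2\lambda\nu)\le1/(4\lambda)<1/3$, so these are well defined and $f<1/2$. Cross-multiplying and using $R\ge2$ gives $b^2\le R/(R-1)$. Substitution gives

$$\frac{s^2}{1-\lambda}+\frac{k^2}{1+\lambda}=\frac1\nu.$$

Put $v_\pm=(s,\pm k)$, and let $a=(x,y)$ be the unit vector in the direction $(s/(1-\lambda),k/(1+\lambda))$. The last identity implies

$$(I-\nu v_+v_+^\top)a=\lambda(x,-y). \tag{9}$$

Taking squared norms yields $\omega_\nu(sx+ky)^2=1-\lambda^2$.

Consider the feature vectors $\sqrt Rv_+$, $\sqrt Rv_-$ and $(b,0)$. At error $a$, their individual gradients have norms

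$$R(sx+ky),\qquad R|sx-ky|,\qquad b^2x.$$

At $\lambda=\lambda_0$ the first equals $R/(R-1)$. It strictly exceeds the other two, because $0<x,y<1$. By continuity this remains true near $\lambda_0$. Since $f$ is a nonconstant rational function of $\lambda$, we can choose such a $\lambda\ge\lambda_0$ for which $f$ is a rational number.

Form a pool containing the three feature vectors in proportions $f/2$, $f/2$ and $1-f$, each at least $B$ times. Then $H=I$, because $fRk^2=1$ and $fRs^2+(1-f)b^2=1$. Every feature has squared norm at most $R$, and a batch of the first type has $\|H_{\mathcal B}\|=R$. Thus $R$ is the smallest admissible bound.

Start at $e_0=a$. By the triangle inequality, every maximizer of $q_0$ consists only of examples of the first type. Equation 9 gives $e_1=\lambda(x,-y)$. The pool is symmetric under reflection of the second coordinate, so the argument repeats with $v_+$ and $v_-$ exchanged. Hence $E_t=\lambda^{2t}E_0\ge\lambda_0^{2t}E_0$. ∎

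### A.2 Proof of Lemma 4

*Proof.* Indices with $p_i\in\{0,1\}$ are deterministic and can be set aside. For the others we use two published facts.

1. If all $p_i\in(0,1)$ and their sum is an integer $k$, there are $w_i>0$ such that the law $\mathbb P(\mathcal B)\propto\prod_{i\in\mathcal B}w_i$ on $k$-sets has inclusion probabilities $p_i$ (Chen et al., 1994).
2. If $P_k$ is the $k$th elementary symmetric polynomial, then $P_k^{1/k}$ is concave on the positive orthant (Marcus & Lopes, 1957).

For constant $p$ we take equal weights. The generating polynomial

$$G(z)=\mathbb E\prod_{i\in\mathcal B}z_i=\frac{P_k((w_iz_i)_i)}{P_k(w)}$$

is log-concave by the second fact. The Hessian of $\ln G$ at the all-ones vector is $\operatorname{Cov}(\mathbf 1_{\mathcal B})-\operatorname{diag}(p)$. Hence $\operatorname{Cov}(\mathbf 1_{\mathcal B})\preceq\operatorname{diag}(p)$. Applying this to each coordinate of the $y_i$ proves Equation 6.

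Equation 3 implies $\|\sum_ix_iu_i\|^2\le\sum_ix_i^2$ for all scalars $x_i$. With $y_i=\rho_iu_i$ we obtain

$$\mathbb E\Big\|\sum_{i\in\mathcal B}\rho_iu_i\Big\|^2\le\sum_ip_i^2\rho_i^2+\sum_ip_i\ell_i\rho_i^2.$$

Substituting into Equation 5 proves Equation 7. ∎

### A.3 Proof of Lemma 6

*Proof of (a).* Let $\eta=\nu/R$. Since $H_{\mathcal B}\preceq\min\{R,n/B\}M$, we have $q_t\le\min\{R,n/B\}S_t$. A uniform batch has $\mathbb ES_t=2E_t$, so it gives

$$\mathbb E\Delta_t\ge2E_t\,\omega_\nu/R. \tag{10}$$

It remains to attain the constant $A_\nu+2$. If $\eta>1/4$, then $R/\omega_\nu\le1/\eta\le1/(2\eta)+2\le A_\nu+2$, and Equation 10 suffices. Assume now that $\eta\le1/4$.

If $n<2B$, then $q_t\le2S_t$, and a uniform batch gives $\mathbb E\Delta_t\ge2\eta(1-\eta)\cdot2E_t$. This suffices because

$$\frac1{2\eta(1-\eta)}=\frac1{2\eta}+\frac1{2(1-\eta)}\le A_\nu+1.$$

If $n\ge2B$, the numbers $\tau\ell_i$ lie in $[0,\nu]$ and have mean $\eta D$. Put $h_i=1/(2-\tau\ell_i)\in[1/2,1]$, and let $\bar h$ be their mean. Convexity gives

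$$\frac1{2-s}\le\frac12+\frac s{2(2-\nu)}\qquad(0\le s\le\nu).$$

Therefore $A:=\bar h/\eta$ satisfies $2\le A\le A_\nu$. Choose $p_i=Bh_i/(n\bar h)$. These numbers sum to $B$ and are at most $2B/n\le1$. Since $\tau p_i=h_i/A$,

$$\tau p_i(2-\tau\ell_i-\tau p_i)=\frac1A-\frac{h_i^2}{A^2}\ge\frac{A-1}{A^2}\ge\frac1{A+2}.$$

Equation 7 completes the proof.

*Proof of (b).* We give one distribution for each term in the definition of $\Gamma_*$. Equation 10 with $\nu=1$ gives the term $R$.

For the term $d_M$, draw $\mathcal B$ with probability proportional to $\ell(\mathcal B)=\sum_{i\in\mathcal B}\ell_i$. Equivalently, draw one index proportionally to its leverage and the others uniformly (Midzuno, 1952). Take $\tau=1/\ell(\mathcal B)$. Cauchy–Schwarz gives $\|\sum_{\mathcal B}\rho_iu_i\|^2\le\ell(\mathcal B)\sum_{\mathcal B}\rho_i^2$, so $\Delta_t\ge\sum_{\mathcal B}\rho_i^2/\ell(\mathcal B)$. Every index lies in the same number of batches, and hence

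$$\mathbb E\Delta_t\ge\frac{\sum_{\mathcal B}\sum_{i\in\mathcal B}\rho_i^2}{\sum_{\mathcal B}\ell(\mathcal B)}=\frac{2E_t}{d_M}.$$

For the last term, fix $J$ and put $\bar\ell_j=R^{j/J}B/n$. By Equation 3, the sets

$$I_0=\{i:\ell_i\le\bar\ell_0\},\qquad I_j=\{i:\bar\ell_{j-1}<\ell_i\le\bar\ell_j\}\quad(1\le j\le J)$$

partition the pool. Let $\gamma_j=1+|I_j|\bar\ell_j/B$. Each stratum admits a batch and step with

$$\mathbb E\Delta_t\ge\gamma_j^{-1}\sum_{i\in I_j}\rho_i^2. \tag{11}$$

If $|I_j|\ge B$, draw a uniform batch from $I_j$, and apply Equation 7 with $p=B/|I_j|$ and $\tau=1/(\bar\ell_j+p)$. Each coefficient on $I_j$ is then at least $\tau p=1/\gamma_j$. If $|I_j|<B$, take any batch containing $I_j$ and $\tau=1$. Equations 3 and 5 give $\Delta_t\ge\sum_{i\in\mathcal B}\rho_i^2$, which implies Equation 11.

Choose stratum $j$ with probability proportional to $\gamma_j$. Then $\mathbb E\Delta_t\ge2E_t/\sum_j\gamma_j$. Finally, $|I_0|\bar\ell_0\le B$, and $|I_j|\bar\ell_j\le R^{1/J}\sum_{i\in I_j}\ell_i$ for $j\ge1$. Thus $\sum_j\gamma_j\le J+2+DR^{1/J}$. ∎

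### A.4 Proof of Theorem 7

*Proof.* For a given batch, the step $S_t/q_t$ maximizes Equation 5, with value $S_t^2/q_t$. If $q_t=0$, the gradient vanishes and $S_t=0$. So variable-step SAT maximizes $\Delta_t$ over batches and steps, while fixed-step SAT maximizes it over batches.

Let $\Gamma$ be $\Gamma_\nu$ or $\Gamma_*$, as appropriate. A maximum is at least an expectation, so Lemma 6 and Equation 4 give

$$\|a_{t+1}\|^2\le\|a_t\|^2-\frac{2E_t}\Gamma\le\Big(1-\frac1{\kappa_M\Gamma}\Big)\|a_t\|^2.$$

The factor is nonnegative, since $\kappa_Md_M\ge d\ge1$ and all other terms defining $\Gamma$ are at least one. Iterating and using $2E_t\le\|a_t\|^2$ and $\|a_0\|^2\le2\kappa_ME_0$ proves the risk bounds. For independent draws, the same recursion holds in conditional expectation. Replacing a sampled variable step by $S_t/q_t$ can only increase $\Delta_t$.

It remains to prove Equation 8. The case $R=1$ is immediate, so let $L=\ln R>0$. With $J=\lceil L+\sqrt{DL}\rceil$,

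$$R^{1/J}\le(1-L/J)^{-1}\le1+\sqrt{L/D}.$$

This gives the first estimate.

For the second, let $x=L/D$ and $Y=L/\ln(2+x)$. The choice $J=\lceil2Y\rceil$ gives $DR^{1/J}\le D\sqrt{2+x}=O(D+Y)$. Conversely, for every $J$, either $J\ge Y$ or $DR^{1/J}\ge D(2+x)\ge Y\ln2$. Hence $\min_J(2+J+DR^{1/J})\asymp1+D+Y$. This quantity is $O(R)$, so the term $R$ in $\Gamma_*$ does not affect the order. ∎

### A.5 Proof of Lemma 8

*Proof.* We use Theorem 1.4 of Kyng et al. (2020). It states that, for vectors $x_i$ and independent real random variables $\xi_i$ with finite support, some outcome satisfies

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)x_ix_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)\,(x_ix_i^\top)^2\Big\|^{1/2}.$$

Since $n\ge d$, we can split the pool into $d$ groups of size at most $2n/d$. Let $j(i)$ be the group of $i$, let $\delta_1,\dots,\delta_d$ be the standard basis, and set

$$x_i=\left(u_i,\sqrt{d/n}\,\delta_{j(i)}\right)\in\mathbb R^{2d}.$$

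The Gram matrix of the $x_i$ is a sum of two Gram matrices with norms at most $1$ and $2$. Thus $\sum_ix_ix_i^\top\preceq3I$. Also $\sum_i\|x_i\|^2=2d$, and Equation 3 with $B\le d$ gives $d/n\le\|x_i\|^2\le2Rd/n$.

Put $p_i=\min\{1,192\|x_i\|^2\}$ and $w_i=1/p_i$. These weights lie in the required range. Let $\xi_i=w_i$ with probability $p_i$, and $\xi_i=0$ otherwise. Then $\mathbb E\xi_i=1$ and $\operatorname{Var}(\xi_i)\|x_i\|^2\le1/192$. The cited theorem yields a set $\mathcal C$ with

$$\Big\|\sum_{i\in\mathcal C}w_ix_ix_i^\top-\sum_ix_ix_i^\top\Big\|\le4\sqrt{3/192}=\frac12.$$

The upper-left block gives the frame bounds. Taking traces gives $\sum_{i\in\mathcal C}w_i\|x_i\|^2\le3d$. Each summand is at least $1/192$, so $|\mathcal C|\le576d$. ∎

### A.6 Proof of Theorem 9

*Proof.* Let $Z_0\ge4$ be an absolute constant, fixed below. If $Z<Z_0$, Theorem 7 gives $T\le\lceil\Gamma_*\ln(1/\varepsilon)\rceil$, which suffices. Suppose $Z\ge Z_0$, so that $n\ge d\ge4B$, and put $\theta=Z^{-1/12}$.

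We show that at most $577D$ rounds reduce $\|a\|$ by the factor $\theta$, from any state. Repeating this phase $\lceil6\ln(1/\varepsilon)/\ln Z\rceil$ times proves the theorem, because $D\le\Gamma_*$. By homogeneity, assume that the phase starts at $\|a_0\|=1$.

**The invariant.** Take $\mathcal C$ and $w_i$ from Lemma 8, and let $v_i=\sqrt{w_i}u_i$ and $\Sigma=\sum_{\mathcal C}v_iv_i^\top$. The coefficients $z_i=\langle v_i,\Sigma^{-1}a_0\rangle$ satisfy

$$a_0=\sum_{i\in\mathcal C}z_iv_i,\qquad \sum_{i\in\mathcal C}z_i^2\le2.$$

We maintain an active set $\mathcal A\subseteq\mathcal C$ and write the current error as

$$a=\sum_{i\in\mathcal A}z_iv_i+\sum_{i\in\mathcal C\setminus\mathcal A}\zeta_iz_iv_i-y,\qquad |\zeta_i|\le\frac\theta8,\quad \|y\|\le\frac\theta4. \tag{12}$$

Initially $\mathcal A=\mathcal C$ and $y=0$. Since $\Sigma\preceq\frac32I$, the second sum has norm at most $\sqrt3\,\theta/8\le\theta/4$. The two sums together have norm at most $\sqrt3$, so $\|a\|\le2$. The phase stops as soon as $\|a\|\le\theta$.

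**Finding terms with a common step.** Suppose $\|a\|>\theta$, and put $b_i=\langle v_i,a\rangle$. Equation 12 and the frame bound give

$$\sum_{i\in\mathcal A}z_ib_i\ge\|a\|^2-\frac\theta2\|a\|\ge\frac12\|a\|^2,\qquad \sum_{i\in\mathcal C}b_i^2\le\frac32\|a\|^2.$$

Among indices with $z_ib_i>0$, those with $z_i/b_i<1/12$ contribute at most $\frac1{12}\sum b_i^2\le\|a\|^2/8$. Those with $z_i/b_i>16/\theta^2$ contribute at most $\frac{\theta^2}{16}\sum z_i^2\le\|a\|^2/8$. Hence the set

$$\mathcal G=\{i\in\mathcal A:z_ib_i>0,\ 1/12\le z_i/b_i\le16/\theta^2\}$$

satisfies

$$\sum_{i\in\mathcal G}z_i^2\ge\frac1{12}\sum_{i\in\mathcal G}z_ib_i\ge\frac{\theta^2}{48}.$$

For $i\in\mathcal G$, define

$$\tau_i=\frac{w_iz_i}{b_i}\in\left[\frac n{4608Rd},\ \frac{16n}{\theta^2d}\right].$$

Cover this range by $J\le C_1(1+\ln R)/\theta^2$ intervals of the form $[\tau,(1+\theta/8)\tau)$, where $C_1$ is absolute. The same cover is used throughout the phase. For one of these intervals, the set $I$ of indices $i\in\mathcal G$ with $\tau_i$ in the interval satisfies

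$$\sum_{i\in I}z_i^2\ge\frac{\theta^2}{48J}. \tag{13}$$

Use its left endpoint $\tau$ as the scaled step. A presented index $i\in I$ subtracts

$$\tau\langle u_i,a\rangle u_i=(\tau/\tau_i)z_iv_i$$

from the error. We remove it from $\mathcal A$ and set $\zeta_i=1-\tau/\tau_i\in[0,\theta/8]$.

**Full and padded rounds.** If $|I|\ge B$, present any $B$ indices of $I$. This preserves Equation 12 without changing $y$. There are at most $|\mathcal C|/B\le576D$ such rounds.

If $|I|<B$, present all of $I$ together with $B-|I|$ padding examples, whose contribution we add to $y$. Padding examples keep their active or inactive status. By Equation 13 and $\sum z_i^2\le2$, the number of padded rounds, including the current one, is at most

$$N:=\frac{96J}{\theta^2}\le\frac{96C_1D}{Z\theta^4}=96C_1\theta^8D. \tag{14}$$

**Choosing the padding.** By Markov's inequality, the set $\{i\notin I:\ell_i\le2d/n\}$ has at least $n/2-B\ge n/4\ge B$ elements. Draw the padding uniformly from it, so that the inclusion probability is $p\le4B/n$. Let $X=\tau\sum_{\rm padding}\langle u_i,a\rangle u_i$. Equations 3 and 6, with $\tau\le16n/(\theta^2d)$ and $\|a\|\le2$, give

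$$\|\mathbb EX\|\le\tau p\|a\|\le\frac{128}{D\theta^2},\qquad \mathbb E\|X-\mathbb EX\|^2\le\tau^2p\,\frac{2d}n\|a\|^2\le\frac{8192}{D\theta^4}.$$

Let $y^\circ$ be the sum of the centered contributions $X-\mathbb EX$ chosen in earlier rounds. The new centered contribution has mean zero, so some outcome satisfies

$$\|y^\circ+X-\mathbb EX\|^2\le\|y^\circ\|^2+\frac{8192}{D\theta^4}.$$

Choose that outcome. Adding the means by the triangle inequality and using Equation 14, we find after every round that

$$\|y\|\le\frac{128N}{D\theta^2}+\sqrt{\frac{8192N}{D\theta^4}}\le C_2(\theta^6+\theta^2),$$

with $C_2$ absolute. Fix $Z_0$ so large that $C_2(\theta^6+\theta^2)\le\theta/4$ and $96C_1\theta^8\le1$ whenever $Z\ge Z_0$. Then Equation 12 is preserved and $N\le D$.

A further round is available whenever $\|a\|>\theta$, and at most $576D+N\le577D$ rounds can occur. The phase therefore ends with $\|a\|\le\theta$. ∎

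### A.7 Proof of Theorem 10

We use *coordinate pools*, which correspond to piecewise-constant kernels. Given positive integers $m_1,\dots,m_d$ with sum $n$ and numbers $\lambda_j>0$, give $m_j$ examples the feature $\sqrt{n\lambda_j/m_j}\,\delta_j$. Then $H=\operatorname{diag}(\lambda_j)$, and both $n/B$ and $n/\min_jm_j$ are admissible values of $R$. For $M=H$, a batch containing $k_j$ examples of type $j$ acts by

$$a_j\longmapsto(1-\tau k_j/m_j)\,a_j,\qquad \sum_jk_j=B. \tag{15}$$

Each round changes at most $B$ coordinates. Starting from $a_0=(1,\dots,1)$, we therefore have

$$E_t\ge(1-t/D)E_0. \tag{16}$$

*Proof of (a).* Take $m_1=\dots=m_{d-1}=1$ and $m_d=m:=n-d+1\ge B$. Here $\tau=\nu$. Start with $a_j^2=1/(B\omega_\nu)$ for $j<d$ and $a_d^2=m/(2\nu B)$.

Each selected example of type $j<d$ lowers $\|a\|^2$ by exactly $1/B$. The examples of type $d$ together lower it by at most $(2\nu k_d/m)a_d^2=k_d/B$. Thus $\Delta_0\le1$, while

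$$\|a_0\|^2=\frac{d-1}{B\omega_\nu}+\frac{n-d+1}{2\nu B}=\frac R{2\nu}+\frac{d-1}{2B(2-\nu)}\ge A_\nu-\frac12.$$

This proves the first inequality.

For the second, use the same multiplicities with $H=\operatorname{diag}(1,\dots,1,1/\kappa)$, and put all the initial error in coordinate $d$. For either learner, each round multiplies this coordinate by

$$1-\frac{\nu k_d}{\kappa_Mm}\ge1-\frac\nu{\kappa_M(R-d/B)}\ge0.$$

*Proof of (b).* Write $\Gamma=\Gamma_*$. The claim is trivial if $\Gamma\le20$, and it follows from Equation 16 if $\Gamma\le20D$. Otherwise set

$$J=\lfloor\Gamma/4\rfloor,\qquad b=\lfloor\Gamma/(2D)\rfloor,\qquad h=\lfloor(d-1)/J\rfloor.$$

Using $\Gamma\le d$, we have

$$J\ge\Gamma/5\ge4D,\qquad b\ge10,\qquad bD\ge9\Gamma/20,\qquad 3d/4\le Jh\le d-1.$$

Moreover, $\Gamma\le2+J+DR^{1/J}$ forces $DR^{1/J}\ge\Gamma/2$. Hence $b^J\le R$.

Give $h$ coordinates each of the multiplicities $1,b,\dots,b^{J-1}$, and call these $Jh$ coordinates *marked*. Distribute the remaining examples among the unmarked coordinates, at least one to each. This is possible because there is an unmarked coordinate and

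$$h\sum_{s=0}^{J-1}b^s+d\le B\left(\frac{2D}Jb^{J-1}+D\right)\le B\left(b^{J-1}+J\right)\le Bb^J\le n.$$

Start with $a_j=1$ on marked coordinates and $a_j=0$ elsewhere. The potential

$$P=\sum_{j\text{ marked}}\min\{1,a_j^2\}$$

is at most $\|a\|^2$ and initially equals $\|a_0\|^2=Jh$. Multiplying a coordinate by $1-x$ lowers its term by at most $\max\{0,2x-x^2\}$.

A round with $\tau\le0$ cannot lower $P$. For $\tau>0$, put $x_j=\tau k_j/m_j$ and divide the marked coordinates into three classes.

- If $m_j\le\tau/2$, then $x_j=0$ or $x_j\ge2$, and the term does not decrease.
- The coordinates with the smallest marked multiplicity exceeding $\tau/2$ lose at most $h$ in total.
- All others have $m_j>b\tau/2$. Each loses at most $2x_j\le4k_j/b$, for a total of at most $4B/b$.

The loss in one round, divided by $Jh$, is therefore at most

$$\frac1J+\frac{16}{3bD}\le\frac5\Gamma+\frac{320}{27\Gamma}<\frac{20}\Gamma.$$

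Summing over rounds proves (b).

*Proof of (c).* Put $h=(\ln R)/(4d)$ and $g=h/(8B^2)$. Since $\ln R>1$ and $Z\ge1$,

$$\frac1{8Z}\le hB\le\frac14.$$

**Separated multiplicities.** We choose $\mu_j\in[(2j-2)h,(2j-1)h]$ successively, with $\mathrm e^{\mu_j}$ rational, so that

$$|\mu_j-\mu_{j'}-\ln(k/k')|\ge g\qquad(j\ne j',\ 1\le k,k'\le B). \tag{17}$$

For fixed $(k,k')$, the points $\mu_{j'}+\ln(k/k')$ with $j'<j$ are at least $h$ apart. At most two of them lie within distance $g$ of the interval allowed for $\mu_j$. The excluded set is thus a finite union of intervals of total length at most $4B^2g=h/2$. An open subinterval remains, so the choice is possible.

Take $m_j=m_0\mathrm e^{\mu_j}$, where the integer $m_0\ge B$ clears all denominators. Then $n/\min_jm_j\le d\,\mathrm e^{2dh}=d\sqrt R\le R$, so Assumption 1 holds. Start at $a_0=(1,\dots,1)$. Equation 16 gives the last claim of (c).

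**One round.** Suppose $\tau>0$. For coordinates with $k_j\ge1$, let $x_j=\ln(\tau k_j/m_j)$. By Equation 17, these numbers are at least $g$ apart. At most one coordinate therefore has $|x_j|<g/2$, and we call it *exceptional*. We claim that every set $\mathcal J$ of nonexceptional coordinates satisfies

$$\prod_{j\in\mathcal J}|1-\tau k_j/m_j|\ge\left(\mathrm e^{10}Z\right)^{-B}. \tag{18}$$

For $\tau\le0$ we call no coordinate exceptional, and the claim is trivial.

For $k\ge1$, let $N_k$ count the $j\in\mathcal J$ with $k_j=k$. Within this class the $x_j$ are at least $h$ apart. For $s\ge2$, the $s$th smallest value of $|x_j|$ is thus at least $(s-1)h/2\ge sh/4$. The smallest is at least $h/(16B^2)$. We have $|1-\mathrm e^x|\ge\frac12\min\{1,|x|\}$ for all real $x$, and $sh/4\le1$ for $s\le B$. So a nonempty class contributes at least

$$\frac1{4B^2}\,N_k!\,(h/8)^{N_k}$$

to the product.

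Since $\sum_kkN_k\le B$, there are at most $\sqrt{2B}$ nonempty classes. Using $\ln(2B)\le\sqrt{2B}$, their factors $1/(4B^2)$ multiply to at least $\mathrm e^{-4B}$. Next apply $N!\ge y^N\mathrm e^{-y}$ with $y=B2^{-k}$:

$$\prod_kN_k!\ge B^{\sum_kN_k}\,2^{-\sum_kkN_k}\,\mathrm e^{-B}\ge B^{\sum_kN_k}(2\mathrm e)^{-B}.$$

As $\sum_kN_k\le B$ and $hB/8\le1$, the product in Equation 18 is at least

$$\mathrm e^{-4B}(2\mathrm e)^{-B}(hB/8)^B\ge\left(128\,\mathrm e^5Z\right)^{-B}\ge\left(\mathrm e^{10}Z\right)^{-B}.$$

**Several rounds.** After $t\le d/2$ rounds, the set $\mathcal J$ of coordinates that were never exceptional has at least $d/2$ elements. Equation 18 gives $\prod_{j\in\mathcal J}|a_{t,j}|\ge(\mathrm e^{10}Z)^{-Bt}$. By the arithmetic–geometric mean inequality,

$$\|a_t\|^2\ge|\mathcal J|\left(\mathrm e^{10}Z\right)^{-2Bt/|\mathcal J|}\ge\frac d2\left(\mathrm e^{10}Z\right)^{-4t/D}.$$

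Dividing by $\|a_0\|^2=d$ proves (c). ∎

### A.8 Proof of Corollary 11

*Proof.* The upper bound is Theorem 9 with $\Gamma_*\le7D$. For the lower bound, suppose $E_T\le\varepsilon E_0$ on the instance of Theorem 10(c). Then $T\ge3D/4$. In addition, either $T>d/2$ or

$$T\ge\frac{D\ln(1/(2\varepsilon))}{4(10+\ln Z)}\ge\frac{D\ln(1/\varepsilon)}{8(10+\ln Z)}.$$

In the first case, the claim follows because the stated rate is at most $d$. In the second, it follows because $10+\ln Z\asymp\ln(2+Z)$ for $Z\ge1$. ∎
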